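# The Price of Instance Optimality in Testing Convex Symmetric Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to test a symmetric property of a discrete distribution, relative to an oracle that knows the alternative up to relabeling. Blanc, Canonne and Waingarten proved that a polylogarithmic overhead suffices for uniformity. They asked whether nearly instance-optimal testers exist for every convex symmetric property, and in particular for high entropy. We prove three results. First, the general answer is negative: for some convex symmetric property, matching the $n$-sample oracle requires $\Omega((n/\log n)^{59/56})$ samples. Second, this exponent is exact: $n^{59/56+o(1)}$ samples suffice for every convex symmetric property, on a domain of any size. Third, for high entropy, $n^{1+o(1)}$ samples suffice. The upper bounds use a confidence set built from local moments. Its analysis rests on a duality between moment matching under majorization and polynomial minorants of convex functions.

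## 1 Introduction

A basic task in learning from discrete data is to decide whether the source distribution has a given property. For example, one may wish to check that a generator is uniform, that its entropy exceeds a prescribed level, or that no small set of outputs carries too much probability. These properties are *symmetric*, in that they ignore the names of the symbols. They are also *convex*, in that they are preserved by mixing.

The classical theory fixes a distance and asks how many samples suffice against all alternatives at that distance from the property. The answer is governed by the hardest alternative, although others may be far easier to detect. Competitive analysis instead compares the tester, on each alternative $p$, with an oracle that knows the multiset of probabilities of $p$. A tester is nearly *instance-optimal* if it detects every $p$ with nearly as few samples as the corresponding oracle.

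### 1.1 Gaps in the understanding of instance-optimal testing

Blanc, Canonne and Waingarten [BCW25] gave a uniformity tester whose overhead is polylogarithmic. In Section 1.3 of their paper, they raise two questions about broader symmetric properties.

**The role of convexity.** They suggest that every convex symmetric property might have a nearly instance-optimal tester. There is a reason for this hope. The supporting hyperplanes of a convex symmetric set have coefficients ordered like the coordinates of the point of contact, so there are few directions in which to look for a violation. Does this structure remove the polynomial overhead? If it does not, how large can the overhead be?

**High entropy.** They single out the property of having entropy at least a given value, which contains uniformity as an extreme case. Can it be tested with nearly the oracle's sample size, for every threshold and every domain?

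### 1.2 Contributions and organization

Let $N_{\mathcal P}(n)$ be the number of samples that a single tester for $\mathcal P$ needs in order to reject all distributions that their oracles reject with $n$ samples. Section 2 gives the formal definition. Section 3 states the following results, and Section 4 proves them.

**A polynomial lower bound.** Theorem 1 constructs a symmetric polytope with $N_{\mathcal P}(n)\gtrsim(n/\log n)^{59/56}$. Its domain has fewer than $n$ symbols, so an overhead polylogarithmic in the domain size is also impossible.

**A matching upper bound.** Theorem 2 shows that $N_{\mathcal P}(n)\le n^{59/56+o(1)}$ uniformly over convex symmetric properties. The worst-case competitive ratio for this class is therefore $n^{3/56+o(1)}$.

**A nearly linear bound for entropy.** Theorem 3 shows that $N_{\mathcal P}(n)\le n^{1+o(1)}$ for high entropy, uniformly over thresholds and domains.

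### 1.3 Related work

**Competitive testing.** The closest work is [BCW25], whose benchmark we adopt. Acharya et al. [ADJ+11, ADJ+12] introduced a competitive theory of two-sample closeness testing, with bounds $\widetilde\Omega(n^{7/6})$ and $\widetilde O(n^{3/2})$. As noted in [BCW25], their lower bound also concerns identity testing against a nonuniform reference. It does not address convex symmetric properties, since the relabelings of that reference do not form a convex set. We borrow its ladder of separated probability levels. Profile maximum likelihood has competitive guarantees for general symmetric properties [ADOS17, HS21], but these require a benchmark with very small error probability. The instance optimality of [VV17] is a different notion, which adapts to the null distribution.

**Moment matching and duality.** Moment-matched priors are a standard source of lower bounds [LNS99, CL11, WY16]. Our confidence set follows the local moment matching method of Han, Jiao and Weissman [HJW18]. Duality between linear procedures and pairs of hard instances is developed in [DL91, PW19], and convex majorants appear as dual variables for majorization constraints in [DM19]. Our main new ingredient is a quantitative bound on how much majorization must be relaxed to correct the first three or four moments.

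**Permutation mixtures.** Han and Niles-Weed [HN24] showed that randomly permuted independent observations are close to an i.i.d. sample. We use their bounds directly. We also adapt their expansion around the average marginal to compare two permutation mixtures whose moments nearly agree.

**Notation.** We write $\Delta_k$ for the distributions on $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The Hellinger distance is given by $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Thus $\mathsf{TV}\le\mathsf H$, and $\mathsf H^2$ is subadditive over products. In the lower bound, implicit constants are universal. In the upper bounds, they may depend on a fixed parameter $\varepsilon$. All $o(1)$ terms are uniform over the domain, the distributions and the property.

## 2 Background and problem formulation

### 2.1 The oracle benchmark

A property is a set $\mathcal P\subseteq\Delta_k$. It is symmetric if it is closed under permutations of the coordinates. A test is *valid* if it accepts each $q\in\mathcal P$ with probability at least $9/10$. It *rejects* $p$ if it outputs "reject" with probability at least $9/10$ on i.i.d. samples from $p$. Define

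$$\mathrm{opt}_{\mathcal P}(p)=\min\{n:\text{some valid $n$-sample test rejects every relabeling of }p\},$$

$$N_{\mathcal P}(n)=\min\{N:\text{some valid $N$-sample test rejects every $p$ with }\mathrm{opt}_{\mathcal P}(p)\le n\}.$$

### 2.2 Majorization

For vectors of the same length, write $z\prec y$ if $\sum_i z_i=\sum_i y_i$ and

$$\sum_i(z_i-t)_+\le\sum_i(y_i-t)_+\qquad\text{for all }t\in\mathbb R.$$

This relation is preserved by concatenation. It holds exactly when $z$ is a convex combination of permutations of $y$ [MOA11]. Hence every convex symmetric property is *closed under majorization*: if $q\in\mathcal P$ and $q'\prec q$, then $q'\in\mathcal P$.

### 2.3 Poisson sampling

With $\mathrm{Poi}(n)$ draws from $p$, the counts are independent $\mathrm{Poi}(np_i)$ variables. Passing between fixed and Poisson sample sizes costs a factor of two in samples and $o(1)$ in error probability.

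If $X\sim\mathrm{Poi}(mx)$ and $f$ is a polynomial, replacing each $x^r$ by $X(X-1)\cdots(X-r+1)/m^r$ gives an unbiased estimator $\widehat f$ of $f(x)$. Orthogonality of the Charlier polynomials gives the standard identity

$$\mathrm{Var}(\widehat f)=\sum_{r\ge1}\frac{f^{(r)}(x)^2}{r!}\Big(\frac xm\Big)^r.\tag{1}$$

For $x\in\mathbb R_+^K$, let $\Pi(x)$ be the law of independent $\mathrm{Poi}(x_i)$ variables listed in uniformly random order. Let $\overline\Pi(x)=(K^{-1}\sum_i\mathrm{Poi}(x_i))^{\otimes K}$. Theorem 1.2 and Corollary 1.3 of [HN24] give

$$\chi^2(\Pi(x)\|\overline\Pi(x))\le10\sum_{\ell\ge2}D^\ell,\quad\text{where }D=\max_{i,j}\chi^2(\mathrm{Poi}(x_i)\|\mathrm{Poi}(x_j)),\tag{2a}$$

$$\chi^2(\Pi(x)\|\overline\Pi(x))\lesssim\|x\|_\infty^2\quad\text{if }\|x\|_\infty\le1.\tag{2b}$$

## 3 Main results

### 3.1 Does convexity guarantee instance optimality?

**Theorem 1.** *There is a universal $c>0$ such that, for every sufficiently large $n$, some convex symmetric property $\mathcal P$ on $O(n^{4/7})$ symbols satisfies*

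$$N_{\mathcal P}(n)\ge c\,(n/\log n)^{59/56}.$$

The proof appears in Section 4.1.

The construction arranges the symbols in clusters of nearly equal probability. Each cluster has one of two shapes, and the shapes share three moments. A fourth-degree polynomial certifies that a cluster of the first shape has large mean absolute deviation. The oracle knows on which clusters to add up these certificates, whereas a single tester must examine the clusters individually.

The theorem also applies to the sequential trackers of [BCW25]. By Markov's inequality, a tracker with false-alarm probability at most $1/10$ and expected detection time at most $T$ gives a test with $10T$ samples.

### 3.2 A tester for all convex symmetric properties

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $k,n$ and every $\mathcal P\subseteq\Delta_k$ closed under majorization,*

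$$N_{\mathcal P}(n)\le C_\varepsilon\,n^{59/56+\varepsilon}.$$

The proof appears in Section 4.2. We now describe the tester, which competes with oracles that use $n/2$ samples.

#### 3.2.1 The confidence set

Write $x=np$, fix $\varepsilon\le1/10$, and let $n$ be large. For a resolution $w$ such that $1/w$ is an integer in $[4,n]$, put

$$\eta=n^{-\varepsilon},\qquad R=\lceil10/\varepsilon\rceil,\qquad m=\lceil\eta^{-5}w^{-2}\rceil.$$

A *batch* consists of $\mathrm{Poi}(mn)$ draws. Let $\widehat x_i$ be the count of symbol $i$ in an initial batch, divided by $m$.

**Cells and blocks.** For integers $c\ge c_0=\lceil1/\eta\rceil$, put $a_c=\eta^4c^2$ and $s_c=a_{c+1}-a_c$. These satisfy

$$s_c/a_c\le3\eta,\qquad s_c^2/a_c\le9\eta^4,\qquad a_c/m\le\eta w^2s_c^2.\tag{3}$$

The *light set* is $\mathcal L=\{i:\widehat x_i<a_{c_0}\}$. *Cell* $c$ is the set $\{i:a_c\le\widehat x_i<a_{c+1}\}$. In this cell, the *local coordinate* of a number $t$ is $(t-a_c)/s_c$. Divide each cell into *blocks* $B$ according to the interval $[t_B,t_B+w)$, with $t_B\in\{0,w,\dots,1-w\}$, that contains the local coordinate of $\widehat x_i$. Discard empty cells and blocks.

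**Classes.** Put two cells in the same *class* if their indices lie in the same dyadic range, their sizes lie in the same dyadic range $[K,2K)$, and their indices agree modulo $\lceil\log n\rceil$. Let $s$ be the smallest width $s_c$ in a class. Within the class, the widths lie in $[s,2s]$. The endpoints $a_c$ are within a factor of four of one another and are at least $s\log n$ apart.

**Statistics.** Consider the following functions of $x$, each with a tolerance. Here $1\le r\le R$, and $u_i$ is the local coordinate of $x_i$.

| | Statistic | Tolerance |
|---|---|---|
| (S1) | $\sqrt{A_r(x)}$, where $A_r(x)=\sum_{i\in\mathcal L}e^{-x_i}x_i^r/r!$ | $\eta$ |
| (S2) | $\sum_{i\in B}(u_i-t_B)^r$, for each block $B$ | $w^r\sqrt{\lvert B\rvert}$ |
| (S3) | $\sum x_i$ over any $\ell$ consecutive cells of a class | $ws\sqrt{K\ell}$ |

From a fresh batch, estimate (S2) and (S3) without bias as in Section 2.3. For (S1), split the batch at random into $m$ parts, average the number of light symbols seen exactly $r$ times in a part, and take the square root. For each statistic $T$, let $\widehat T$ be the median of the estimates from $\lceil\log^2n\rceil$ batches.

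The confidence set $\mathcal Y$ consists of all $y\in n\Delta_k$ such that every $T(y)$ is within half its tolerance of $\widehat T$, and

$$y_i\le2\eta^2\ \text{ on }\mathcal L,\qquad|y_i-\widehat x_i|\le ws_c\ \text{ on cell }c.\tag{4}$$

The tester accepts if and only if $\mathcal Y$ meets $n\mathcal P$. It uses $O(mn\log^2n)$ samples.

#### 3.2.2 Where does the exponent come from?

The following calculation is only a guide to the proofs. Consider $G$ cells with $K$ symbols each, so that $n\approx KG^3$. A tester with $m$ times as many samples has resolution $w\approx m^{-1/2}$. Suppose that a member of $\mathcal P$ lies in its confidence set. We try to modify this member, without leaving $\mathcal P$, until the oracle cannot distinguish it from $p$.

The first three local moments are cheap to correct. The remaining error is invisible to the oracle if $Gw^8\lesssim1$. Correcting the fourth moment violates the majorization inequalities by about $wK^{7/8}$, while moving the cells imperceptibly toward one another creates slack $\sqrt{KG}$. Both options fail only if $m\ll\min\{G^{1/4},K^{3/4}/G\}$. This minimum is largest at $K=G^{5/3}$, where it equals $n^{3/56}$.

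### 3.3 Testing high entropy

**Theorem 3.** *Let $\mathcal P=\{q\in\Delta_k:\sum_iq_i\log(1/q_i)\ge h\}$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $k$ and $h$, such that $N_{\mathcal P}(n)\le C_\varepsilon n^{1+\varepsilon}$ for all $n$.*

The proof appears in Section 4.3. It uses the same tester with a coarser resolution and one more statistic per class.

## 4 Proofs

### 4.1 Proof of Theorem 1

Let $G$ be a large integer, and set

$$K=4\lceil G^{5/3}\rceil,\qquad\delta=G^{-1/3},\qquad b_j=G+j,\qquad Z=K\sum_{j=1}^Gb_j\asymp KG^2.$$

The domain consists of $G$ clusters of $K$ symbols. For $\omega\in\{+,-\}^G$, define $p^\omega$ by assigning probability $(b_j+\delta\tau_i)/Z$ to symbol $i$ of cluster $j$, as follows.

- If $\omega_j=+$, half of the $\tau_i$ equal $1$ and half equal $-1$.
- If $\omega_j=-$, half equal $0$, a quarter equal $\sqrt2$, and a quarter equal $-\sqrt2$.

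Both shapes have first three moments $0,1,0$. Their mean absolute values are $1$ and $1/\sqrt2$, respectively.

**The property.** Choose a constant $\kappa>0$ so small that $\sum_{i\le2\kappa G}\binom Gi\le e^{G/30}$. By the Gilbert–Varshamov bound, there is a binary linear code of distance greater than $2\kappa G$ whose dual $\mathcal C_0$ has at most $e^{G/30}$ words. Any $\lfloor2\kappa G\rfloor$ coordinates of a uniform word of $\mathcal C_0$ are independent uniform signs.

Let $\mathcal C$ consist of the words of $\mathcal C_0$ with at least $G/3$ minus signs. By Chebyshev's inequality, these form a $1-o(1)$ fraction of $\mathcal C_0$. Define $\mathcal P$ as the convex hull of all relabelings of the distributions $p^{\omega'}$ with $\omega'\in\mathcal C$.

Call $\omega$ *good* if, for each $\omega'\in\mathcal C$, at least $G/12$ indices have $\omega_j=+$ and $\omega'_j=-$. By Hoeffding's inequality, a uniform string fails to be good with probability at most $e^{G/30-G/24}=o(1)$.

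**Step 1: the oracle.** Fix a good $\omega$, and let $S=\{j:\omega_j=+\}$. For a distribution $q$, write $\theta=Zq$ and define the convex symmetric function

$$F(q)=\sum_i\sum_{j\in S}|\theta_i-b_j|.$$

For $q=p^{\omega'}$, the terms pairing $b_j$ with a different cluster sum to a quantity independent of $\omega'$, because both shapes have mean zero. Goodness and convexity therefore give

$$F(q)\le F(p^\omega)-\Gamma\quad\text{for all }q\in\mathcal P,\qquad\Gamma=\tfrac1{12}(1-2^{-1/2})KG\delta.\tag{5}$$

Since $K\delta^2\asymp G$, we have $\Gamma^2\asymp KG^3$.

For $q\in\mathcal P\cup\{p^\omega\}$, every $\theta_i$ lies in $[G,2G+1]$. Take two Poisson samples in which symbol $i$ has mean count $\lambda\theta_i$, where $\lambda=CG\log G$. If $C$ is large, the first sample gives estimates with $\max_i|\widehat\theta_i-\theta_i|\le1/4$ with probability $1-o(1)$. Condition on such a first sample.

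The polynomial $\varphi(t)=(3t^2-t^4)/2$ satisfies

$$|t|-\varphi(t)=\tfrac12|t|(|t|-1)^2(|t|+2)\ge0,$$

with equality at $t=\pm1$. Put $f_i=\sum_{j\in S}f_{ij}$, where

$$f_{ij}(\theta)=\begin{cases}\delta\,\varphi((\theta-b_j)/\delta)&\text{if }|\widehat\theta_i-b_j|<1/2,\\ \mathrm{sign}(\widehat\theta_i-b_j)\,(\theta-b_j)&\text{otherwise.}\end{cases}$$

Then $\sum_if_i(\theta_i)\le F(q)$, with equality when $q=p^\omega$.

Each $f_i$ has at most one quartic term, and for that term $|\theta_i-b_j|\le3/4$. Thus $|f_i^{(r)}(\theta_i)|\lesssim G+\delta^{-3}\lesssim G$ for $r\ge1$. By (1), the second sample gives an unbiased estimate of $\sum_if_i(\theta_i)$ with variance

$$O(KG\cdot G^2/\log G)=o(\Gamma^2).$$

Reject when this estimate exceeds $F(p^\omega)-\Gamma/2$. This test ignores labels, and by (5) and Chebyshev's inequality it has error $o(1)$. Consequently,

$$\mathrm{opt}_{\mathcal P}(p^\omega)\le C'G^{14/3}\log G\qquad\text{for every good }\omega.\tag{6}$$

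**Step 2: a single tester.** Let $N\le c_1G^{59/12}$. Draw $\mathrm{Poi}(2N)$ samples from $p^\omega$ after permuting each cluster uniformly at random. Given $\omega$, the clusters are independent. Write $W_j^\pm$ for the law of the counts of cluster $j$, and $M_j^\pm$ for its one-symbol marginal. Put

$$\lambda'=2N/Z,\qquad P_j=\mathrm{Poi}(\lambda'b_j),\qquad\beta^2=\lambda'\delta^2/b_j\lesssim c_1G^{-5/12}.$$

The likelihood ratios corresponding to offsets $\tau$ and $\tau'$ have inner product $e^{\beta^2\tau\tau'}$ in $L^2(P_j)$. Since $M_j^-\ge P_j/2$ and three moments agree,

$$\chi^2(M_j^+\|M_j^-)\le2\sum_{r\ge4}\frac{\beta^{2r}}{r!}\big(\mathbb E_+\tau^r-\mathbb E_-\tau^r\big)^2\lesssim\beta^8\lesssim\frac{c_1^4}K.$$

By (2a) with $D\lesssim\beta^2$, the law $W_j^\pm$ is within $o(1)$ of $(M_j^\pm)^{\otimes K}$ in total variation. Hence $\mathsf{TV}(W_j^+,W_j^-)\le\kappa$ if $c_1$ is small.

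We may therefore write $W_j^\pm=(1-\kappa)U_j+\kappa U_j^\pm$ for some laws $U_j,U_j^\pm$. The data can thus be simulated after revealing each coordinate of $\omega$ independently with probability $\kappa$. With probability $1-o(1)$, at most $2\kappa G$ coordinates are revealed. In that case they have the same law under the uniform priors on $\mathcal C_0$ and on $\{+,-\}^G$.

Restricting these priors to $\mathcal C$ and to good strings, respectively, changes each by $o(1)$. So no valid $N$-sample test rejects all relabelings of all good $p^\omega$. Taking the largest $G$ for which the bound (6) is at most $n$ proves the theorem. The domain size is $KG\asymp G^{8/3}\lesssim n^{4/7}$. ∎

### 4.2 Proof of Theorem 2

We begin with coverage.

**Lemma 1.** *With probability $1-o(1)$, the true vector $x$ belongs to $\mathcal Y$.*

The proof is in Appendix A. Lemma 1 shows that the tester is valid.

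For the rest of the proof, fix an outcome with $x\in\mathcal Y$, and fix any $y\in\mathcal Y$. The statistics of $x$ and $y$ then agree within their tolerances. By (4), we have $x_i\ge a_c/2$ on cell $c$. Since $\sum_ix_i=n$, the cells contain at most $n^2$ symbols in total, and there are $O(\log^3n)$ classes. A class with $J$ cells of sizes in $[K,2K)$ satisfies

$$KJ^3\le6n/\eta^4.\tag{7}$$

For vectors of the same length, define

$$\mathsf M(z,u)=\max_{1\le r\le R}\Big|\sum_iz_i^r-\sum_iu_i^r\Big|,\qquad\mathsf D(z,v)=\sup_g\Big\{\sum_ig(z_i)-\sum_ig(v_i)\Big\},$$

where $g$ ranges over convex 1-Lipschitz functions. The quantity $\mathsf D(z,v)$ measures the failure of $z\prec v$.

**Lemma 2.** *Let $u,v\in\mathbb R^K$ be the local coordinates of $x,y$ on a cell of size $K$. Then $\mathsf M(v,u)\lesssim\sqrt K$. Moreover, if $\rho\ge1$ and $\rho^3K\le w^{-112/3}$, there is $z\in[-1,2]^K$ with*

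$$\mathsf D(z,v)\lesssim\sqrt{K\rho}\qquad\text{and}\qquad\mathsf M(z,u)\lesssim\sqrt{K/\rho}.$$

This is the main step, and it is proved in Appendix B. The next lemma, proved in Appendix C, turns agreement of moments into indistinguishability.

**Lemma 3.** *(a) We have $\mathsf{TV}(\Pi(x_{\mathcal L}),\Pi(y_{\mathcal L}))\lesssim\eta$.*

*(b) Fix a constant $A$. If $c\ge c_0$, $K\le n^2$, $u,z\in[-A,A]^K$ and $\mathsf M(z,u)\le A\sqrt K$, then for large $n$,*

$$\mathsf H^2\big(\Pi(a_c+s_cu),\Pi(a_c+s_cz)\big)\lesssim_A\eta\,\frac{\mathsf M(z,u)^2}K+n^{-5}.$$

Choose $1/w=\lceil(12n/\eta^4)^{3/112}\rceil$. We construct a vector $\xi\prec y$ that the oracle cannot distinguish from $x$. Set $\xi=y$ on $\mathcal L$, and treat each class separately.

**Step 1: correct each cell.** Number the cells of the class $1,\dots,J$ in increasing order. Write $a_j$ for their left endpoints, $K_j$ for their sizes, and $x^j,y^j$ for the restrictions of $x,y$. Put $\rho_j=\min\{j,J+1-j\}$.

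By (7), Lemma 2 applies to cell $j$ with $\rho=\rho_j$. For $1<j<J$, let $\zeta^j$ be the resulting vector, converted back from local coordinates. For $j\in\{1,J\}$, let $\zeta^j=y^j$. In both cases the local moments of $\zeta^j$ are within $O(\sqrt{K/\rho_j})$ of those of $x^j$.

Let $\widetilde\zeta^j$ be the translate of $\zeta^j$ that has the same sum as $y^j$. Taking $g(t)=\pm t$ shows that the two original sums differ by at most $\mathsf D(\zeta^j,y^j)$. Translation therefore at most doubles $\mathsf D$, and

$$d_j:=\mathsf D(\widetilde\zeta^j,y^j)\lesssim s\sqrt{K\rho_j},\qquad d_1=d_J=0.$$

**Step 2: move mass downward between cells.** Let $e_j=\sum_i(y_i^j-x_i^j)$ and $E_j=e_1+\dots+e_j$. Applying (S3) to prefixes and suffixes gives

$$|E_J|\le s\sqrt{KJ},\qquad|E_j-(j/J)E_J|\le2s\sqrt{K\min\{j,J-j\}}.$$

For $0\le j\le J$, define

$$F_j=C_1s\sqrt{K\min\{j,J-j\}}-E_j+(j/J)E_J.$$

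Then $F_0=F_J=0$. For $1<j<J$, we have $\min\{j-1,J-j\}\ge\rho_j/2$. A sufficiently large constant $C_1$ therefore ensures that

$$\min\{F_{j-1},F_j\}\ge d_j\qquad\text{for }1\le j\le J.\tag{8}$$

Let $\xi^j$ be obtained by adding $(F_j-F_{j-1})/K_j$ to every coordinate of $\widetilde\zeta^j$. Then $\xi$ and $y$ have the same sum over the class. Furthermore,

$$\sum_i(\xi_i^j-x_i^j)=e_j+F_j-F_{j-1}=\frac{E_J}J+O\big(s\sqrt{K/\rho_j}\big)=O\big(s\sqrt{K/\rho_j}\big).$$

The same bound holds for $\sum_i(\zeta^j_i-x^j_i)$. Thus $\xi^j$ is a translate of $\zeta^j$ by $O(s/\sqrt{K\rho_j})$. Its local coordinates are $O(1)$, and its local moments are still within $O(\sqrt{K/\rho_j})$ of those of $x^j$.

**Step 3: verify majorization.** The coordinates of $y^j$ and $\xi^j$ lie within $O(s)$ of $a_j$. These ranges are disjoint for large $n$, because the endpoints are $s\log n$ apart. Given $t$, choose $j$ so that all earlier ranges lie below $t$ and all later ranges lie above it. The later cells have lost total mass $F_j$. Summing over the class and using (8), we find

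$$\sum_i(\xi_i-t)_+-\sum_i(y_i-t)_+\le-F_j+(F_j-F_{j-1})_++d_j=d_j-\min\{F_{j-1},F_j\}\le0.$$

Concatenating the classes and the light set gives $\xi\prec y$.

**Step 4: compare the experiments.** Permute the labels independently within each cell and within $\mathcal L$. By Lemma 3(b), the squared Hellinger distance between the resulting Poisson experiments for $x$ and $\xi$, restricted to the cells, is at most a constant times

$$n^{-3}+\sum_{\text{classes}}\sum_j\frac\eta{\rho_j}\lesssim\eta\log^4n=o(1).$$

Together with Lemma 3(a), this shows that the full experiments are at total variation distance $o(1)$.

If the tester accepts, we can take $y\in n\mathcal P$. Then $\xi/n$ and all its relabelings belong to $\mathcal P$, so no valid test with at most $n/2$ samples rejects all relabelings of $p$. Equivalently, if $\mathrm{opt}_{\mathcal P}(p)\le n/2$, the tester rejects whenever $x\in\mathcal Y$.

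The sample size is $O(mn\log^2n)=O(n^{59/56+6\varepsilon})$. Rescaling $n$ and $\varepsilon$ proves the claim for large $n$. Smaller $n$ are covered by monotonicity of $N_{\mathcal P}$. ∎

### 4.3 Proof of Theorem 3

Take $1/w=\lceil1/\eta\rceil$, so that the sample size is $O(n^{1+8\varepsilon})$. For a class with $J\ge2$ cells, use the notation of Section 4.2 and put

$$K_*=\sum_jK_j,\qquad\bar a=\frac1{K_*}\sum_jK_ja_j,\qquad V=\sum_jK_j(a_j-\bar a)^2,\qquad\Phi(t)=t\log(t/\bar a)-t.$$

At most one endpoint lies at distance less than $(s\log n)/2$ from $\bar a$. Hence

$$V\gtrsim K_*s^2\log^2n.\tag{9}$$

**The additional statistic.** Let $\Phi_i$ be the degree-$R$ Taylor polynomial of $\Phi$ at $\widehat x_i$. For each such class, add the statistic $\sum_i\Phi_i(x_i)$, summed over the class, with tolerance $ws\sqrt V/\bar a$.

If $x$ satisfies (4), then on cell $j$ we have $|\Phi_i'(x_i)|\lesssim(|a_j-\bar a|+s)/\bar a$ and $|\Phi_i^{(r)}(x_i)|\lesssim\bar a^{1-r}$ for $r\ge2$. By (1), (3) and (9), the unbiased estimator has variance $O(\eta w^2s^2V/\bar a^2)$. The proof of Lemma 1 therefore applies unchanged.

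Fix $x,y\in\mathcal Y$. The Taylor remainders at $x$ and at $y$ sum to $O(K_*w^{R+1}s^2/\bar a)$, which is below the tolerance by (9) and $K_*\le n^2$. Thus, on the class,

$$\Big|\sum_i\Phi(x_i)-\sum_i\Phi(y_i)\Big|\lesssim ws\sqrt V/\bar a.\tag{10}$$

**A nearby distribution of high entropy.** Set $\xi=y$ on $\mathcal L$ and on classes with one cell. On any other class, let $e=\sum_i(y_i-x_i)$, so that $|e|\le ws\sqrt{K_*}$ by (S3). On cell $j$, put

$$\xi_i=x_i+\gamma_j,\qquad\gamma_j=\frac e{K_*}-\frac{s(a_j-\bar a)}{\sqrt V}.$$

Then $\xi$ and $y$ have the same sum over the class, and $\sum_jK_j\gamma_j^2\le2s^2$. In particular, $\Phi'(\xi_i)=\log(a_j/\bar a)+O(s/\bar a)$. Since $a_j/\bar a\in[1/4,4]$, we also have

$$(a_j-\bar a)\log(a_j/\bar a)\ge\frac{(a_j-\bar a)^2}{4\bar a},\qquad|\log(a_j/\bar a)|\le\frac{4|a_j-\bar a|}{\bar a}.$$

Convexity and the Cauchy–Schwarz inequality now give

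$$\sum_i\big(\Phi(\xi_i)-\Phi(x_i)\big)\le\sum_i\Phi'(\xi_i)(\xi_i-x_i)\le-\frac{s\sqrt V}{4\bar a}+O\Big(\frac{ws\sqrt V+s^2\sqrt{K_*}}{\bar a}\Big).$$

By (9) and (10), it follows that $\sum_i\Phi(\xi_i)\le\sum_i\Phi(y_i)$ for large $n$. The class sums agree, so $\xi/n$ has at least the entropy of $y/n$.

A class with $J\ge2$ contributes at most $\sum_i(\xi_i-x_i)^2/x_i\lesssim s^2/\bar a\lesssim\eta^4$ to the squared Hellinger distance. A class with one cell contributes $O(\eta)$, by the first claim of Lemma 2 and by Lemma 3(b). There are $O(\log^3n)$ classes, and Lemma 3(a) covers the light set. The conclusion follows as in Step 4 of Section 4.2. ∎

## 5 Discussion

We have shown that the worst-case competitive ratio for convex symmetric properties is $n^{3/56+o(1)}$, and that the ratio for high entropy is $n^{o(1)}$. The upper bound uses only closure under majorization, so the exponent is the same for that larger class of properties. Two questions remain.

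**Subpolynomial factors.** Our analysis fixes the number of moments and loses a factor $n^\varepsilon$. In particular, Theorem 3 does not establish a polylogarithmic ratio for entropy. Can one be obtained by letting the number of moments grow?

**Computation.** The confidence set does not depend on the property in Theorem 2, and its constraints are easy to compute. Deciding whether it meets $n\mathcal P$ is a nonconvex feasibility problem. Is the same exponent attainable efficiently, given a separation oracle for $\mathcal P$?

## A Proof of Lemma 1

For $X\sim\mathrm{Poi}(\lambda)$, the Chernoff bound gives $\mathbb P(|\sqrt X-\sqrt\lambda|\ge t)\le2e^{-t^2}$. If $\lambda<1$, we also have $\mathbb P(X\ge r)\le\lambda/r!$ for integers $r\ge1$. Apply the first bound to the at most $mn$ symbols with $mx_i\ge1$, and the second to all other symbols. With probability $1-o(1)$,

$$\max_i\big|\sqrt{\widehat x_i}-\sqrt{x_i}\big|\lesssim\sqrt{(\log n)/m}.$$

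By (3), this implies that $x$ satisfies (4). Condition on such an initial batch. The number of statistics is then polynomial in $n$.

We claim that each single-batch estimate has mean squared error $O(\eta)$ times the square of its tolerance. For (S2) and (S3), this follows from (1), together with $x_i/m\lesssim\eta w^2s_c^2$ and $|u_i-t_B|\le2w$. For (S1), the average $\widehat A_r$ is unbiased with variance at most $A_r/m$. Hence $\mathbb E(\widehat A_r^{1/2}-A_r^{1/2})^2\le1/m\le\eta^3$.

By Chebyshev's inequality, each estimate is within half its tolerance with probability at least $9/10$. Each median therefore fails with probability $e^{-\Omega(\log^2n)}$, and a union bound finishes the proof. ∎

## B Proof of Lemma 2

By (4) and (S2), each block satisfies

$$|u_i-t_B|,\,|v_i-t_B|\le2w\ \ (i\in B),\qquad\Big|\sum_{i\in B}\big[(u_i-t_B)^r-(v_i-t_B)^r\big]\Big|\le w^r\sqrt{|B|}\ \ (r\le R).\tag{11}$$

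There are at most $1/w$ blocks, so $\sum_Bw\sqrt{|B|}\le\sqrt K$. Expanding $t^r$ around each $t_B$ proves that $\mathsf M(v,u)\lesssim\sqrt K$.

For the second claim, we prove a dual inequality on one block, extend it to the cell, and then apply the minimax theorem.

### B.1 Polynomial minorants of a convex function

**Lemma 4.** *Let $\mu,\nu$ be probability measures on $[-2,2]$ whose first $R$ moments differ by at most $\alpha\in(0,1]$. Let $f$ be a polynomial of degree at most $R$, let $g$ be convex and Lipschitz, and suppose that $f\le g$ on $[-4,4]$. Then, with norms taken on $[-4,4]$,*

$$\mu(f)-\nu(g)\lesssim\alpha\,\mathrm{Lip}(g)+\alpha\|f^{(4)}\|_\infty,\tag{12a}$$

$$\mu(f)-\nu(g)\lesssim\alpha^{1/4}\,\mathrm{Lip}(g)+\alpha\|f^{(5)}\|_\infty.\tag{12b}$$

*Proof.* The claims are trivial if $g$ is constant. Otherwise, normalize so that $\mathrm{Lip}(g)=1$ and $g(0)=0$. Put $\widetilde f(t)=f(t)-(|t|-2)_+^6$. This function is $C^5$, equals $f$ on $[-2,2]$, and satisfies $\widetilde f(\pm4)\le-60$. Let $f^\cap$ be its least concave majorant on $[-4,4]$, and let $t_0$ be the mean of $\mu$.

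If $f^\cap(t_0)\le g(t_0)$, two applications of Jensen's inequality give $\mu(f)\le g(t_0)\le\nu(g)+\alpha$, and both claims follow.

Suppose instead that $f^\cap(t_0)>g(t_0)$. Since $g(t_0)\ge\widetilde f(t_0)$, a supporting line $\ell$ of $f^\cap$ at $t_0$ touches $\widetilde f$ at two points $t_1<t_0<t_2$. We have $\ell\le g$ at $t_1$ and $t_2$, while $\ell(t_0)>g(t_0)$. The slope of $\ell$ therefore lies in $[-1,1]$, and $-8\le\ell\le12$ on $[-4,4]$.

It follows that $t_1$ and $t_2$ are interior points, and hence double zeros of the nonpositive function $\widetilde f-\ell$. With $Q(t)=(t-t_1)^2(t-t_2)^2$, the Hermite remainder formula gives

$$\widetilde f(t)=\ell(t)+Q(t)\,\widetilde f^{(4)}(t')/24\qquad\text{for some }t'=t'(t)\in[-4,4].\tag{13}$$

Thus $f$ is $O(1+\|f^{(4)}\|_\infty)$ on $[-2,2]$, and so are its coefficients. Since $\mu(f)-\nu(g)\le\mu(f)-\nu(f)$, this proves (12a).

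For (12b), put $\Lambda=\alpha^{-3/4}$ and distinguish two cases.

**Case 1: $\widetilde f^{(4)}>-24\Lambda$ somewhere.** By (13) and $\widetilde f\le\ell$, we also have $\widetilde f^{(4)}\le0$ somewhere. By continuity, $|\widetilde f^{(4)}|\le24\Lambda$ at some point. Hence $\|f^{(4)}\|_\infty\lesssim\Lambda+\|f^{(5)}\|_\infty$, and (12a) implies (12b).

**Case 2: $\widetilde f^{(4)}\le-24\Lambda$ everywhere.** By (13), the quartic $\psi=\ell-\Lambda Q$ lies above $\widetilde f$. If $d$ is the distance from $t$ to $\{t_1,t_2\}$, then

$$\psi(t)-g(t)\le2d-\Lambda d^4\lesssim\Lambda^{-1/3}=\alpha^{1/4}.$$

The coefficients of $\psi$ are $O(\Lambda)$. Therefore $\mu(f)\le\mu(\psi)\le\nu(\psi)+O(\alpha\Lambda)\le\nu(g)+O(\alpha^{1/4})$. ∎

### B.2 The dual inequality on a cell

Let $I=[-1,2]$ and $\|f\|=\sup_I|f'|$. Put $S_4=\sqrt K$ and $S_5=\sqrt K+wK^{7/8}$. We claim that if $f$ is a polynomial of degree at most $R$, $g$ is convex and Lipschitz, and $f\le g$ on $I$, then

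$$\sum_if(u_i)-\sum_ig(v_i)\le CS_r\,\mathrm{Lip}(g)+Cw^r\sqrt K\,\|f\|\qquad\text{for }r\in\{4,5\}.\tag{14}$$

We may assume that $\mathrm{Lip}(g)=1$. Let $I_B=[t_B-4w,t_B+4w]\subseteq I$. There are three kinds of blocks.

- *Blocks with $|f'|\le3$ throughout $I_B$.* The nonconstant coefficients of $t\mapsto f(t_B+wt)$ are $O(w)$. By (11) and $f\le g$, the block contributes $O(w\sqrt{|B|})$ to the left side of (14). These contributions sum to $O(\sqrt K)$.

- *Blocks with $|f'|\ge3$ throughout $I_B$.* If $f'\ge3$, then $f(u_i)\le f(t_B+4w)-6w\le g(t_B+4w)-6w\le g(v_i)$ for $i\in B$. The case $f'\le-3$ is symmetric. The contribution is nonpositive.

- *The remaining blocks.* Here $f'$ is nonconstant, and $I_B$ contains one of the at most $2R$ solutions of $|f'|=3$. There are at most $18R$ such blocks. Apply Lemma 4 to the rescaled empirical measures, with $\alpha=|B|^{-1/2}$. The rescaled $g$ is $w$-Lipschitz, and the $r$th derivative of the rescaled $f$ is $O(w^r\|f\|)$. Each block therefore contributes $O(S_r+w^r\sqrt K\|f\|)$.

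This proves (14).

### B.3 Construction of the vector

Fix $r\in\{4,5\}$. For a nonnegative measure $\pi$ on $I$ of total mass $K$, consider

$$\Psi(\pi;f,g)=\sum_if(u_i)-\pi(f)+\pi(g)-\sum_ig(v_i)-CS_r\,\mathrm{Lip}(g)-Cw^r\sqrt K\|f\|.$$

Here $f$ is any polynomial of degree at most $R$, and $g$ is any convex Lipschitz function on $I$.

The value of $\Psi$ is unchanged if a constant is added to $f$, so we may arrange that $\min_I(g-f)=0$. Placing $\pi$ at a minimizer and using (14) shows that $\min_\pi\Psi\le0$ for every $(f,g)$. The function $\Psi$ is concave in $(f,g)$. It is affine and continuous in $\pi$, which ranges over a weakly compact convex set. By the minimax theorem [Fan53], a single $\pi$ satisfies $\Psi\le0$ for all $(f,g)$.

Cut $\pi$ into $K$ consecutive pieces of unit mass, and let $z_i$ be the mean of the $i$th piece. Jensen's inequality gives $\sum_ig(z_i)\le\pi(g)$ for convex $g$. The pieces have total length at most three, so $|\sum_if(z_i)-\pi(f)|\le3\|f\|$. Taking first $f=0$, and then $g=0$ with $f$ a signed monomial, we obtain

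$$\mathsf D(z,v)\lesssim S_r,\qquad\mathsf M(z,u)\lesssim1+w^r\sqrt K.\tag{15}$$

It remains to choose among three constructions.

**Case 1: $K\le\rho/w^2$.** Take $z=u$. Then $\mathsf M(z,u)=0$ and $\mathsf D(z,v)\le4wK\le4\sqrt{K\rho}$.

**Case 2: $K>\rho/w^2$ and $\rho\le w^{-8}$.** Use (15) with $r=4$. We have $S_4\le\sqrt{K\rho}$, and both $1$ and $w^4\sqrt K$ are at most $\sqrt{K/\rho}$.

**Case 3: $K>\rho/w^2$ and $\rho>w^{-8}$.** Use (15) with $r=5$. The hypothesis $\rho^3K\le w^{-112/3}$ gives $K\le w^{-40/3}$, and hence

$$wK^{7/8}\le w^{-4}\sqrt K\le\sqrt{K\rho}.$$

It also gives $\rho^4\le\rho^3Kw^2\le w^{-106/3}$. Thus $\rho\le w^{-10}$, and $1+w^5\sqrt K\le2\sqrt{K/\rho}$. ∎

## C Proof of Lemma 3

### C.1 The light set

By (2b) and (4), replacing $\Pi$ by $\overline\Pi$ costs $O(\eta^2)$ in total variation. Subadditivity gives

$$\mathsf H^2\big(\overline\Pi(x_{\mathcal L}),\overline\Pi(y_{\mathcal L})\big)\le\sum_{r\ge0}\Big(\sqrt{A_r(x)}-\sqrt{A_r(y)}\Big)^2.$$

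The terms with $1\le r\le R$ sum to at most $R\eta^2$ by (S1). Those with $r>R$ sum to at most $2n(2\eta^2)^R\lesssim\eta^2$.

For $r=0$, write $A_+=\sum_{r\ge1}A_r=|\mathcal L|-A_0$. Since $A_+\le A_0$ at both $x$ and $y$,

$$\Big|\sqrt{A_0(x)}-\sqrt{A_0(y)}\Big|\le\Big|\sqrt{A_+(x)}-\sqrt{A_+(y)}\Big|.$$

By the triangle inequality in $\ell_2$, the square of the right side is at most the sum of the terms with $r\ge1$. This proves part (a).

### C.2 A single cell

Write $a=a_c$, $s=s_c$, $P_v=\mathrm{Poi}(a+sv)$ and $\bar P=K^{-1}\sum_iP_{u_i}$. Put $\psi_v=P_v/\bar P-1$, which has mean zero under $\bar P$. All norms below are $L^R$ norms under powers of $\bar P$.

**Analytic dependence on the parameter.** Extend $P_v(t)/P_0(t)=e^{-sv}(1+sv/a)^t$ to complex $|v|\le\eta^{-1/2}$, and let $Y(t)=1+|t-a|s/(a\eta)$. By (3),

$$|\log(P_v/P_0)|\lesssim\eta^{1/2}Y.$$

By (3) and the Poisson moment generating function, $Y$ has bounded exponential moments of every fixed order under $P_0$. We have $\bar P/P_0=e^{O(\eta^{1/2}Y)}$, and hence $|\psi_v|\lesssim\eta^{1/2}Ye^{CY}$. It follows that

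$$\|\psi_v\|\le\beta:=C\eta^{1/2}\qquad\text{for }|v|\le\eta^{-1/2}.$$

By Cauchy's formula, the coefficient of $v^r$ in $\psi_v^{\otimes\ell}$ has norm at most $\beta^\ell\eta^{r/2}$.

Define the tensor power sums $T_\ell=\sum_i\psi_{u_i}^{\otimes\ell}$ and $T'_\ell=\sum_i\psi_{z_i}^{\otimes\ell}$, and let $\tau=\mathsf M(z,u)+n^{-3}$. Split the Taylor series at degree $R$, and use $K\le n^2$ and $\eta^{R/2}\le n^{-5}$. For large $n$ and all $\ell\ge1$, this gives

$$T_1=0,\qquad\|T_\ell\|,\|T'_\ell\|\le K\beta^\ell,\qquad\|T_\ell-T'_\ell\|\le\tau\beta^\ell.\tag{16}$$

**Expansion of the likelihood ratios.** The symmetrized tensor product is commutative, associative and submultiplicative in norm. Let $e_\ell$ and $e'_\ell$ be the elementary symmetric polynomials of $(\psi_{u_i})$ and $(\psi_{z_i})$ under this product. As in [HN24], the density of $\Pi(a+su)$ relative to $\bar P^{\otimes K}$ is

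$$L(t_1,\dots,t_K)=1+\sum_{\ell=1}^K\binom K\ell^{-1}\sum_{|S|=\ell}e_\ell(t_S).$$

The density $L'$ of $\Pi(a+sz)$ has the same form with $e'_\ell$.

Newton's identities state that, as formal series,

$$\sum_{\ell\ge0}e_\ell\lambda^\ell=\exp\Big(\sum_{j\ge1}(-1)^{j-1}T_j\lambda^j/j\Big),$$

and likewise for $e'_\ell$. Fix $1\le\ell\le K$ and take $\lambda=\sqrt{\ell/K}/(2\beta)$. Measure a series by the sum of the norms of its terms, which is again submultiplicative.

By (16) and $\tau\lesssim\sqrt K$, each of the two exponents has norm at most $\tau\beta\lambda+K\beta^2\lambda^2\lesssim\ell$. Their difference has norm at most $2\tau\beta\lambda$. Therefore

$$\lambda^\ell\|e_\ell\|\le e^{C\ell},\qquad\lambda^\ell\|e_\ell-e'_\ell\|\le e^{C\ell}\,\tau\sqrt{\ell/K}.$$

Since $\binom K\ell\ge(K/\ell)^\ell$, we conclude that

$$\binom K\ell^{-1/2}\|e_\ell\|\le(C\beta)^\ell,\qquad\binom K\ell^{-1/2}\|e_\ell-e'_\ell\|\le(C\beta)^\ell\frac\tau{\sqrt K}.\tag{17}$$

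**Passage to Hellinger distance.** Martingale differences satisfy $\|\sum_id_i\|^2\le(R-1)\sum_i\|d_i\|^2$ in $L^R$ for $R\ge2$ [Rio09]. Let $\phi$ be a kernel of $\ell$ variables with mean zero in each. Apply this inequality $\ell$ times, grouping the sets $S$ by their largest index, then by their second largest, and so on. The result is

$$\Big\|\sum_{|S|=\ell}\phi(t_S)\Big\|\le(R-1)^{\ell/2}\binom K\ell^{1/2}\|\phi\|.$$

Combining this with (17) and summing the geometric series gives

$$\|L-1\|\lesssim\beta,\qquad\|L-L'\|\lesssim\beta\tau/\sqrt K.$$

By Markov's inequality, $\bar P^{\otimes K}(L<1/2)\lesssim\eta^{R/2}\le n^{-5}$. Finally, we have the pointwise bound

$$(\sqrt L-\sqrt{L'})^2\le2(L-L')^2+\mathbf 1\{L<1/2\}.$$

Integrating it gives $\mathsf H^2\lesssim\eta\tau^2/K+n^{-5}$, which proves part (b). ∎
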